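\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\bt}{\mathbf t}
\newcommand{\bp}{\mathbf p}
\newcommand{\Clin}{C_{\rm lin}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\im}{Im}

\title{Linear computing capacity of MDS targets over two-hub networks via Waldschmidt constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Xu and Ge determined the computing capacity of MDS targets over cyclic three-layer networks in two parameter regimes. In both, a linear code of finite length meets the cut-set bound for every MDS target. We show that this behavior does not extend to general access systems. For each rank $k\ge3$ and each $h\ge1$, we construct a three-layer network with cut-set bound $3$ and determine its linear computing capacity for every MDS target over every finite field. The value is $3-\alpha/((k+1)\alpha+k)$. Here $\alpha$ is the Waldschmidt constant of $h$ plane points read from the target, taken over curves that avoid one further point. Every point configuration occurs over a large enough finite field, and Reed--Solomon targets have the smallest linear capacity. For $h\ge10$ and random targets over growing prime fields, the recent proof of Nagata's conjecture gives $\alpha\to\sqrt h$, while nonlinear codes approach rate $3$. In every characteristic at least five, some fixed MDS target has an irrational linear capacity, which no block length attains.
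\end{abstract}

\begin{IEEEkeywords}
Network function computation, three-layer network, MDS target, linear computing capacity, Waldschmidt constant, Nagata's conjecture.
\end{IEEEkeywords}

\section{Introduction}

In network function computation, a sink must evaluate a function of messages held by several sources. The computing capacity is the largest number of evaluations that the network supports per use. Cut-set arguments bound it from above \cite{AFKZ,GYYL}, and much of the subject concerns when these bounds can be met and by which codes.

Xu and Ge \cite{XG} study this question for linear targets $x\mapsto Tx$ over three-layer networks, with both the matrix $T$ and the source-access system prescribed. They express the linear computing capacity as a supremum, over block lengths, of finite optimization problems \cite[Corollary~3]{XG}. They then take $T$ to be a $k\times s$ maximum distance separable (MDS) matrix and let each of $s$ middle nodes observe $r$ cyclically consecutive sources. When $r\ge s-k+1$ or $k\mid r-1$, they prove that the capacity is $\min\{r+k-1,s\}/k$.

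In these regimes the capacity is the same for all MDS targets, equals the cut-set bound, and is attained by a linear code of finite length. One might hope that this is due mainly to the MDS property. Indeed, on every three-layer network the cut-set and strong-partition bounds of an MDS target coincide, and they depend only on $k$ and the access system \cite[Lemma~3 and Remark~2]{XG}.

We show that all three properties fail on a simple family of networks, and we determine what replaces them. The networks $\cN_{k,h}$ consist of two groups of identical middle nodes, called hubs, and some nodes that each observe one source. Their linear capacity is governed by a classical interpolation problem: how small can the degree of a plane curve be, relative to its multiplicities at $h$ given points? The asymptotic answer is the Waldschmidt constant of the points. In one direction, a linear code yields a matrix of linear forms, one of whose minors has high multiplicity at the points. In the other, a determinantal representation of a curve yields a code. Neither conversion loses rate.

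Our contributions are the following.
\begin{enumerate}
\item For $k\ge3$, $h\ge1$ and every MDS target $T$ over any finite field, we prove
\[
\Clin(\cN_{k,h},T)=3-\frac{\alpha(T)}{(k+1)\alpha(T)+k}.
\]
Here $\alpha(T)$ is the Waldschmidt constant of $h$ points determined by $T$, restricted to curves that avoid one more such point (Theorem~\ref{thm:main}). The cut-set bound is $3$.
\item Every point configuration arises from an MDS target over a sufficiently large finite field. Among MDS targets, generalized Reed--Solomon matrices have the smallest linear capacity (Lemma~\ref{lem:realize} and Corollary~\ref{cor:extreme}).
\item For random targets over growing prime fields, $\alpha(T)$ converges to the Waldschmidt constant of $h$ very general complex points, while the unrestricted capacity converges to $3$ (Theorem~\ref{thm:random}). For nonsquare $h\ge10$, the assertion that the first limit is $\sqrt h$ is equivalent to Nagata's conjecture \cite{Nagata}, whose proof appeared in 2026 \cite{OpenAI,Tevelev}.
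\item In every characteristic at least five, there is a $3\times37$ MDS target over a finite field with linear capacity $(5047-\sqrt{21})/1814$ (Theorem~\ref{thm:irrational}). Hence the supremum in \cite[Corollary~3]{XG} cannot be replaced by a maximum, even for MDS targets of rank three.
\end{enumerate}

Section~\ref{sec:model} defines the networks and discusses earlier work. Section~\ref{sec:triples} represents linear codes by triples of linear maps. Section~\ref{sec:capacity} proves the capacity formula, Section~\ref{sec:targets} evaluates it for particular targets, and Section~\ref{sec:conclusion} concludes.

\emph{Notations.} We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$, the latter being empty if $a>b$. The algebraic closure of $\F_q$ is $\K$. A \emph{form} is a homogeneous polynomial in $X_1,X_2,X_3$, with coefficients in $\K$ unless stated otherwise. The order of vanishing of a nonzero form $f$ at $z\in\PP^2(\K)$ is $\mult_z f$. The $j$th column of $T=(t_{ij})$ is $\bt_j$.

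\section{Model and Preliminaries}\label{sec:model}

\subsection{Three-layer networks and linear codes}

We use the model of \cite{XG}. There are $s$ sources, $m$ middle nodes and one sink. Middle node $i$ has an incoming edge from each source in a set $\Sigma_i\subseteq[s]$, and one edge to the sink. For $S\subseteq[s]$, let $\Gamma(S)=\{i:\Sigma_i\cap S\ne\emptyset\}$. In an $(\ell,n)$ code for $T\in\F_q^{k\times s}$, each source holds $\ell$ symbols, each edge carries $n$ symbols, and the sink recovers $\ell$ instances of $Tx$ without error. The supremum of $\ell/n$ is denoted by $C$ for arbitrary codes and by $\Clin$ for $\F_q$-linear codes.

By \cite[Theorem~3]{XG}, a linear $(\ell,n)$ code exists exactly when $I_\ell\otimes T=DE$, where $E$ has $m$ blocks of $n$ rows and block $i$ involves only the sources in $\Sigma_i$. Put
\[
\mathscr V=\F_q^\ell\otimes\F_q^k,\qquad \mathscr U_j=\F_q^\ell\otimes\bt_j .
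\]
Consider the span of each block of $n$ columns of $D$. The condition then says that there are subspaces $\mathscr D_i\subseteq\mathscr V$ with
\begin{equation}\label{eq:cover}
\dim\mathscr D_i\le n\quad(i\in[m]),\qquad
\mathscr U_j\subseteq\sum_{i\in\Gamma(\{j\})}\mathscr D_i\quad(j\in[s]).
\end{equation}
A linear $(\ell,n)$ code for $T$ over $\F_{q^e}$ gives a linear $(e\ell,en)$ code over $\F_q$ by expansion in a basis \cite[Remark~3]{XG}. We may therefore construct codes over finite extensions.

The matrix $T$ is MDS if every $k$ of its columns are independent. Its cut-set bound is
\begin{equation}\label{eq:cut}
\Clin\le C\le\min_{\emptyset\ne S\subseteq[s]}\frac{|\Gamma(S)|}{\min\{k,|S|\}}.
\end{equation}

\subsection{The two-hub networks}

\begin{dfn}
Let $k\ge3$, $h\ge1$, $s=k+h+3$ and $J=[k+1:k+h]$. The network $\cN_{k,h}$ has the following $3k+2h+3$ middle nodes:
\begin{itemize}
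\item hub $A$, consisting of $3$ nodes with access set $\{s-2,s-1,s\}$;
\item hub $B$, consisting of $3k-3$ nodes with access set $[s-1]$;
\item one private node with access set $\{j\}$ for each $j\in[3]$;
\item two private nodes with access set $\{j\}$ for each $j\in J$.
\end{itemize}
\end{dfn}

The bound \eqref{eq:cut} equals $3$ on this network. The set $S=\{s\}$ gives ratio $3$. Every other nonempty set reaches all of hub $B$, so its ratio is at least $3$ if $|S|<k$. If $|S|\ge k$, then $S$ contains three sources outside $[4:k]$. These reach at least three nodes outside hub $B$, so $|\Gamma(S)|\ge3k$.

\subsection{The plane points of an MDS target}

\begin{dfn}
For a finite nonempty set $Z\subset\PP^2(\K)$ and a point $z_0\notin Z$, let
\begin{equation}\label{eq:alpha}
\alpha(Z;z_0)=\inf\Big\{\frac{\deg f}{u}:\ u\in\mathbb Z_{\ge1},\ f(z_0)\ne0,\ \mult_z f\ge u\text{ for all }z\in Z\Big\},
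\end{equation}
where $f$ ranges over forms.
\end{dfn}

If $f(z_0)\ne0$ is relaxed to $f\ne0$, this is the usual Waldschmidt constant of $Z$. A multiplicity never exceeds the degree, and $Z$ is covered by $|Z|$ lines that miss $z_0$. Hence
\begin{equation}\label{eq:range}
1\le\alpha(Z;z_0)\le|Z|.
\end{equation}

Invertible row operations on $T$ do not change either capacity, so we always write an MDS target as $T=[\,I_k\mid P\,]$. The MDS property means that all square submatrices of $P$ are nonsingular. In particular, the vectors
\[
\bp_j=(t_{1j}^{-1},\,t_{2j}^{-1},\,t_{3j}^{-1}),\qquad j>k,
\]
are defined and represent distinct points of $\PP^2(\K)$. We set
\[
\alpha(T)=\alpha(\{\bp_j:j\in J\};\bp_s).
\]

\subsection{Related models and prior results}

\subsubsection{Linear computation}
The closest work is \cite{XG}. Guang, Li, Sun and Zhang \cite{GLSZ} solve the three-source case with unlimited source-to-middle links. There the strong-partition bound is tight for the MDS target of rank two, but not always for the other rank-two target. Random targets are studied in linearly separable computation, under cyclic assignments in \cite{Huang} and arbitrary assignments in \cite{Zhang}.

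Sun \cite{SunCross} considers users that observe linear functions of common data. He shows that the capacity can depend on a cross-ratio, and thus on more than ranks. In his example the $\F_q$-linear capacity is the same for all cross-ratios, whereas here the linear capacity itself varies with the geometry. In \cite{SunGeneric}, he determines the generic capacity of the symmetric version of that model by asymptotic set alignment, a method descended from \cite{CJ}. Our nonlinear code in Section~\ref{sec:random} is an application of his method.

Scalar linear solvability of general networks is known to encode polynomial equations \cite{DFZ}, and linear rank cones were recently shown to be nonpolyhedral \cite{Cones}. Our result is an exact formula, covering all block lengths, for one network as its MDS target varies.

\subsubsection{Plane curves}
Determinantal representations of plane curves go back to Dixon; see \cite{Beauville}. Representations with maximal corank at singular points are studied in \cite{KV}. Lemma~\ref{lem:det} is a version of this known construction, which we prove in the form needed here. The ten-point configuration in Section~\ref{sec:irrational} is due to Harbourne; see \cite{CD}. The idea of obtaining irrational invariants from a round cone of divisors goes back to Cutkosky \cite{Cutkosky}, and finite quotients were recently used to produce irrational Seshadri constants in \cite{LU}.

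\section{Representation of Linear Codes by Triples of Maps}\label{sec:triples}

A \emph{triple} on $\F_q^\ell$ consists of linear maps $\pi_1,\pi_2,\pi_3:\F_q^\ell\to Y$ whose images together span $Y$. For $\bt\in\F_q^k$, write
\[
\pi(\bt)=t_1\pi_1+t_2\pi_2+t_3\pi_3,\qquad \rho(\bt)=\Rank\pi(\bt),\qquad c=\dim Y .
\]

\begin{lem}\label{lem:triple}
Let $T$ be MDS. A linear $(\ell,n)$ code for $(\cN_{k,h},T)$ exists if and only if some triple on $\F_q^\ell$ satisfies
\begin{align}
c&\ge k\ell-(3k-3)n,\label{eq:B}\\
\rho(\bt_s)&\ge c+\ell-3n,\label{eq:A}\\
\Rank\pi_i&\le n\qquad(i\in[3]),\label{eq:one}\\
\rho(\bt_j)&\le 2n\qquad(j\in J).\label{eq:two}
\end{align}
\end{lem}

\begin{proof}
In \eqref{eq:cover}, a group of $a$ nodes with a common access set acts as one subspace of dimension at most $an$. Let $\mathscr A$ and $\mathscr B$ be the subspaces of the hubs, and let $\mathscr G_j$ be that of the private nodes of source $j$. The required containments are
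\[
\mathscr U_s\subseteq\mathscr A,\qquad
\mathscr U_{s-2}+\mathscr U_{s-1}\subseteq\mathscr A+\mathscr B,
\]
\[
\mathscr U_i\subseteq\mathscr B\quad(i\in[4:k]),\qquad
\mathscr U_j\subseteq\mathscr B+\mathscr G_j\quad(j\in[3]\cup J).
\]
The columns indexed by $[4:k]\cup[s-2:s]$ form a basis. Given the first and third containments, the second is therefore equivalent to $\mathscr A+\mathscr B=\mathscr V$.

The subspaces $\mathscr B$ that contain $\mathscr U_i$ for all $i\in[4:k]$ are exactly the kernels of the surjections
\[
\mathscr V\to Y,\qquad v\otimes\bt\mapsto\pi(\bt)v,
\]
defined by triples. Under this correspondence,
\[
\dim\mathscr B=k\ell-c,\qquad \dim\big((\mathscr U_j+\mathscr B)/\mathscr B\big)=\rho(\bt_j).
\]
Fix $\mathscr B$. The least possible dimension of $\mathscr G_j$ is $\rho(\bt_j)$. The space $\mathscr A$ must contain $\mathscr U_s$ and map onto $\mathscr V/(\mathscr B+\mathscr U_s)$, so its least possible dimension is $\ell+c-\rho(\bt_s)$. Comparing these dimensions with the numbers of nodes gives \eqref{eq:B}--\eqref{eq:two}.
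\end{proof}

The next lemma explains why reciprocals appear in $\bp_j$. The variation of $\rho$ is controlled by a matrix that is linear in the reciprocal coordinates. This matrix has one column for each independent relation among the three images.

\begin{lem}\label{lem:reciprocal}
For a triple, let $\delta=\sum_{i=1}^3\Rank\pi_i-c\ge0$. There are an integer $\kappa$ and a matrix $N(X)$ of linear forms with $\delta$ columns such that
\[
\rho(\bt)=\kappa+\Rank N(t_1^{-1},t_2^{-1},t_3^{-1})
\qquad\text{whenever }t_1t_2t_3\ne0 .
\]
\end{lem}

\begin{proof}
Let $Q$ be the external direct sum of the three spaces $\im\pi_i$. The summation map $Q\to Y$ is onto, so its kernel $R$ has dimension $\delta$. Put
\[
\Delta=\{(\pi_1v,\pi_2v,\pi_3v):v\in\F_q^\ell\}\subseteq Q .
\]
Let $\Lambda_X$ multiply the $i$th summand of $Q$ by $X_i$. Define
\[
N(X):R\to Q/\Delta,\qquad w\mapsto\Lambda_Xw+\Delta ,
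\]
which is linear in $X$.

Let $\bp=(t_1^{-1},t_2^{-1},t_3^{-1})$. The image of $\pi(\bt)$ is the image of $\Lambda_\bp^{-1}\Delta$ under summation. Since $\ker N(\bp)=R\cap\Lambda_\bp^{-1}\Delta$, we obtain
\[
\rho(\bt)=\dim\Delta-\dim\ker N(\bp)=(\dim\Delta-\delta)+\Rank N(\bp).\qedhere
\]
\end{proof}

\section{Linear Computing Capacity Through Plane Curves}\label{sec:capacity}

For $\alpha\ge1$, define the continuous and strictly decreasing function
\[
\Phi_k(\alpha)=3-\frac{\alpha}{(k+1)\alpha+k}=\frac{(3k+2)\alpha+3k}{(k+1)\alpha+k}.
\]

\begin{thm}[Linear capacity]\label{thm:main}
Let $k\ge3$ and $h\ge1$. For every MDS matrix $T\in\F_q^{k\times(k+h+3)}$,
\[
\Clin(\cN_{k,h},T)=\Phi_k(\alpha(T)).
\]
A linear code attains this rate if and only if the infimum defining $\alpha(T)$ is attained.
\end{thm}

We first turn codes into curves, and then curves into codes.

\subsection{The converse}

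Consider a linear $(\ell,n)$ code and a triple given by Lemma~\ref{lem:triple}. Put
\[
u=(k+1)\ell-(3k+2)n .
\]
Inequalities \eqref{eq:B} and \eqref{eq:A} give $\rho(\bt_s)\ge(k+1)\ell-3kn$. By \eqref{eq:two} and Lemma~\ref{lem:reciprocal},
\begin{equation}\label{eq:drop}
\Rank N(\bp_s)-\Rank N(\bp_j)=\rho(\bt_s)-\rho(\bt_j)\ge u\qquad(j\in J).
\end{equation}
Inequalities \eqref{eq:B} and \eqref{eq:one} give $0\le\delta\le k(3n-\ell)$.

Suppose that $u\ge1$. Let $d=\Rank N(\bp_s)$, so that $1\le d\le\delta$. Choose a $d\times d$ submatrix of $N$ that is nonsingular at $\bp_s$. Its determinant $f$ is a form of degree $d$ with $f(\bp_s)\ne0$. For each $j\in J$, the submatrix has corank at least $u$ at $\bp_j$, by \eqref{eq:drop}. After constant column operations, $u$ of its columns vanish at $\bp_j$, so $\mult_{\bp_j}f\ge u$. Hence $\alpha(T)u\le d$, and
\begin{equation}\label{eq:converse}
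\alpha(T)\big((k+1)\ell-(3k+2)n\big)\le k(3n-\ell).
\end{equation}
If $u\le0$, then \eqref{eq:converse} holds because its right side is nonnegative. Rearranging gives $\ell/n\le\Phi_k(\alpha(T))$.

If $\ell/n=\Phi_k(\alpha(T))$, then \eqref{eq:converse} is an equality with a positive right side. Thus $u\ge1$ and $d=\alpha(T)u$, so $f$ attains the infimum in \eqref{eq:alpha}.

\subsection{Achievability}

The converse used the fact that the corank of a matrix is at most the multiplicity of its determinant. The following lemma shows that nothing is lost in that step.

\begin{lem}\label{lem:det}
Let $f$ be a form of degree $d\ge1$ with $f(z_0)\ne0$. There is a $d\times d$ matrix $M(X)$ of linear forms over $\K$ such that $M(z_0)$ is invertible and
\[
\dim\ker M(z)\ge\mult_z f\qquad\text{for all }z\in\PP^2(\K).
\]
\end{lem}

\begin{proof}
Degrees and multiplicities add under products. Using block diagonal matrices, we may therefore assume that $f$ is irreducible. Choose coordinates with $z_0=(0:0:1)$. Let $\nu:\mathcal C\to\PP^2$ be the normalization of the curve $f=0$, let $g$ be its genus, and write $\cO_{\mathcal C}(1)=\nu^*\cO(1)$. The sections $X_1,X_2$ have no common zero on $\mathcal C$. They define a finite flat morphism $\varphi:\mathcal C\to\PP^1$ of degree $d$, with $\varphi^*\cO(1)=\cO_{\mathcal C}(1)$.

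The line bundles of degree $g-1$ on $\mathcal C$ form a variety of dimension $g$. Those with a nonzero section form a subset of dimension at most $g-1$, which is empty if $g=0$. Choose $\mathcal L$ outside this subset. By Riemann--Roch, $H^0(\mathcal L)=H^1(\mathcal L)=0$. The rank-$d$ bundle $\varphi_*\mathcal L$ splits into line bundles on $\PP^1$ and has no cohomology, so it is $\cO(-1)^d$.

Put $\mathcal F=\mathcal L\otimes\cO_{\mathcal C}(1)$ and $H=H^0(\mathcal F)$. Since $\varphi_*\mathcal F\cong\cO^d$, we have $\dim H=d$, and the following maps are bijective:
\begin{enumerate}
\item $H\oplus H\to H^0(\mathcal F\otimes\cO_{\mathcal C}(1))$, given by $(a,b)\mapsto X_1a+X_2b$;
\item the restriction $H\to H^0(\mathcal F|_S)$, for each scheme-theoretic fiber $S$ of $\varphi$.
\end{enumerate}
By the first, there are endomorphisms $Q_1,Q_2$ of $H$ with
\begin{equation}\label{eq:relation}
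X_3a=X_1\,Q_1a+X_2\,Q_2a\qquad(a\in H).
\end{equation}
Set $M(X)=X_3I-X_1Q_1-X_2Q_2$. Then $M(z_0)=I$.

Let $z=(z_1:z_2:z_3)$ lie on the curve. Let $S_z\subset\mathcal C$ be the subscheme cut out by all linear forms vanishing at $z$. A general such form generates the ideal of $S_z$ at each point above $z$. The length of $S_z$ is therefore the local intersection number of the curve with a general line through $z$, which is $\mult_zf$.

The form $z_2X_1-z_1X_2$ vanishes on $S_z$, so $S_z$ is contained in a fiber of $\varphi$. Hence $H\to H^0(\mathcal F|_{S_z})$ is onto. On $S_z$ we have $X_i=z_i\tau$ for a nowhere vanishing section $\tau$. Thus \eqref{eq:relation} shows that $M(z)a$ restricts to zero on $S_z$ for every $a\in H$. The cokernel of the square matrix $M(z)$ consequently has dimension at least $\mult_zf$.
\end{proof}

Now let $f$ have degree $d$, with $f(\bp_s)\ne0$ and $\mult_{\bp_j}f\ge u\ge1$ for all $j\in J$. We construct a code with
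\begin{equation}\label{eq:parameters}
n=(k+1)d+ku,\qquad \ell=3n-d .
\end{equation}
Its rate is $\Phi_k(d/u)$. Apply Lemma~\ref{lem:det} to $f^k$ and $\bp_s$, and write the resulting $kd\times kd$ matrix as $M(X)=\sum_iX_iM_i$. We work over a finite extension $\F$ of $\F_q$ containing its coefficients. The required triple is the direct sum of three blocks.

\emph{The curve block.} Take the domain and codomain
\[
\Big\{(v_1,v_2,v_3)\in(\F^{kd})^3:\sum_iM_iv_i=0\Big\},
\qquad
(\F^{kd})^3/\{(w,w,w):w\in\F^{kd}\}.
\]
Both have dimension $2kd$; for the domain, this follows from the invertibility of $M(\bp_s)$. Let $\pi(\bt)$ send $(v_1,v_2,v_3)$ to the class of $(t_1v_1,t_2v_2,t_3v_3)$. For $j>k$, a vector lies in $\ker\pi(\bt_j)$ exactly when $v_i=t_{ij}^{-1}w$ for some $w\in\ker M(\bp_j)$. Thus $\pi(\bt_s)$ is bijective, and $\rho(\bt_j)\le2kd-ku$ for $j\in J$. Each $\pi_i$ depends only on $v_i$, so it has rank at most $kd$.

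\emph{The coordinate block.} Cover $[2d+3ku]$ by three subsets $I_1,I_2,I_3$, each of size $d+ku$. Define
\[
\pi(\bt):\F^{2d+3ku}\to\F^{I_1}\oplus\F^{I_2}\oplus\F^{I_3},\qquad
v\mapsto(t_1v|_{I_1},\,t_2v|_{I_2},\,t_3v|_{I_3}).
\]
This map is injective whenever $t_1t_2t_3\ne0$.

\emph{The zero block.} Take the domain $\F^{kd}$ and the codomain $0$.

The contributions are as follows.
\[
\begin{array}{l|ccccc}
&\text{domain}&c&\Rank\pi_i&\rho(\bt_s)&\rho(\bt_j),\ j\in J\\\hline
\text{curve}&2kd&2kd&\le kd&2kd&\le2kd-ku\\
\text{coordinate}&2d+3ku&3d+3ku&d+ku&2d+3ku&2d+3ku\\
\text{zero}&kd&0&0&0&0\\\hline
\text{sum}&\ell&3n-kd&\le n&2n+ku&\le2n
\end{array}
\]
By \eqref{eq:parameters},
\[
k\ell-(3k-3)n=3n-kd,\qquad (3n-kd)+\ell-3n=2n+ku .
\]
Hence \eqref{eq:B}--\eqref{eq:two} hold. Lemma~\ref{lem:triple} gives a code over $\F$, and thus an $\F_q$-linear code of rate $\Phi_k(d/u)$. Letting $d/u$ approach $\alpha(T)$ proves the capacity formula. If some $f$ attains the infimum, its code attains the capacity. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

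\section{Extremal, Random and Irrational Instances}\label{sec:targets}

\subsection{The range of MDS targets}

The MDS property does not restrict the point configuration.

\begin{lem}\label{lem:realize}
Let $k\ge3$, let $Z\subset\PP^2(\K)$ have $h\ge1$ points, and let $z_0\notin Z$. Over some finite subfield of $\K$, there is an MDS target for $\cN_{k,h}$ whose pair $(\{\bp_j:j\in J\},\bp_s)$ is projectively equivalent to $(Z,z_0)$.
\end{lem}

\begin{proof}
Place representatives of the $h+1$ points in the columns of a matrix, and multiply it by a general element of ${\rm GL}_3(\K)$. The entries and the $2\times2$ minors of the product are nonzero. The same then holds for its entrywise reciprocal.

Consider a $3\times3$ minor of the reciprocal. If the three original points are not collinear, their images form a general triple, so the minor is nonzero. Otherwise their images lie on a line $aX_1+bX_2+cX_3=0$. Here $abc\ne0$, because the coefficients are $2\times2$ minors up to sign. The reciprocals are three distinct points of the irreducible conic $aX_2X_3+bX_1X_3+cX_1X_2=0$, so they are independent. We have imposed finitely many nonempty open conditions on ${\rm GL}_3(\K)$, and they hold simultaneously.

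Now insert two columns and append $k-3$ rows, one at a time. Each new minor is a nonzero linear function of the new entries, so general entries keep all minors nonzero. The result is the required $P$, with the column of $z_0$ placed last. Its entries lie in a finite field.
\end{proof}

\begin{cor}\label{cor:extreme}
Every MDS target satisfies
\[
3-\frac{h}{(k+1)h+k}\le\Clin(\cN_{k,h},T)\le3-\frac1{2k+1}.
\]
Every generalized Reed--Solomon target attains the lower bound. In every characteristic, an MDS target over some finite field attains the upper bound.
\end{cor}

\begin{proof}
The bounds follow from \eqref{eq:range}. For a generalized Reed--Solomon target with evaluation points $a_1,\dots,a_s$, Lagrange interpolation gives $t_{ij}=b_ic_j/(a_j-a_i)$ for $j>k$, with $b_i,c_j\ne0$. All $\bp_j$ therefore lie on the line spanned by $(1/b_i)_{i\le3}$ and $(a_i/b_i)_{i\le3}$. A form that is nonzero at $\bp_s$ does not vanish identically on this line. If it has multiplicity at least $u$ at $h$ points of the line, its degree is at least $hu$. Hence $\alpha(T)=h$.

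For the upper bound, apply Lemma~\ref{lem:realize} to $h$ collinear points and a point off their line. Then $\alpha(T)=1$.
\end{proof}

\subsection{Random targets}\label{sec:random}

Let $d_u$ be the least degree of a nonzero complex form with multiplicity at least $u$ at $h$ very general points. This sequence is subadditive, so $\alpha_h=\lim_{u\to\infty}d_u/u$ exists. Counting linear conditions gives $\alpha_h\le\sqrt h$.

Nagata's conjecture states that a complex plane curve of degree $d$ with multiplicities $m_1,\dots,m_h$ at $h\ge10$ very general points satisfies $\sum_im_i<d\sqrt h$. It implies $\alpha_h=\sqrt h$. For nonsquare $h$ the converse also holds, by the usual symmetrization over the points. Nagata \cite{Nagata} proved the conjecture for square $h$. The general case is proved in the 2026 preprint \cite{OpenAI}; see also \cite{Tevelev}. We use these results only for the last assertion of the next theorem.

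\begin{thm}\label{thm:random}
Fix $k\ge3$ and $h\ge1$, and let $T$ be uniform in $\F_q^{k\times s}$. As $q\to\infty$ through the primes,
\[
\Clin(\cN_{k,h},T)\to\Phi_k(\alpha_h),\qquad C(\cN_{k,h},T)\to3
\]
in probability. For $h\ge10$, the first limit is $3-\sqrt h/((k+1)\sqrt h+k)$.
\end{thm}

\begin{proof}
The first $k$ columns are independent with probability $1-O(1/q)$. We condition on this event, which makes $P$ uniform. The target is MDS with probability $1-O(1/q)$.

\emph{Linear codes.} We need one finite test that controls all multiplicities in \eqref{eq:alpha}. Let $I^{(u)}$ be the ideal generated by the forms with multiplicity at least $u$ on a finite subset of $\PP^2(\K)$. The containment theorem of Hochster and Huneke \cite[Theorem~1.1]{HH}, applied to ideals of height two, gives
\begin{equation}\label{eq:HH}
I^{(v(u+1))}\subseteq\big(I^{(u)}\big)^v\qquad(u,v\ge1).
\end{equation}
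Suppose that $I^{(u)}$ contains no nonzero form of degree below $d$. If $0\ne f\in I^{(v)}$, then \eqref{eq:HH} applied to $f^{u+1}$ gives $\deg f/v\ge d/(u+1)$.

Fix $u$, and regard the coordinates $\xi$ of $h$ points as indeterminates. Multiplicity at least $u$ at these points is a system of linear equations on the coefficients of a form. Written with Hasse derivatives, the system has entries in $\mathbb Z[\xi]$ and is valid in every characteristic. In degree $d_u-1$ it has full column rank, so it has a nonzero maximal minor $g(\xi)$. In degree $d_u$ it has a nonzero solution $f_\xi$ with coefficients in $\mathbb Z[\xi]$.

For three further indeterminates $\xi_0$, the integer polynomial $g(\xi)f_\xi(\xi_0)$ is nonzero, and it stays nonzero modulo all large primes. Given that $P$ has no zero entry, the coordinates of the $\bp_j$ are independent and uniform in $\F_q^*$. By the Schwartz--Zippel lemma, the polynomial is nonzero at $((\bp_j)_{j\in J},\bp_s)$ with probability tending to one. In that case
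\[
\frac{d_u}{u+1}\le\alpha(T)\le\frac{d_u}{u}.
\]
Both ends tend to $\alpha_h$ as $u\to\infty$. Theorem~\ref{thm:main} gives the first limit.

\emph{Nonlinear codes.} We use set alignment \cite{SunGeneric}. Let $\bar\bt_j$ consist of the first three coordinates of $\bt_j$. Fix $0<\epsilon<1/3$. Choose an odd integer $\eta$ so large that $n_0=\eta^{3h}$ and $n_1=(\eta+1)^{3h}$ satisfy $(2/3-\epsilon)n_1\le2n_0/3$. Put $\sigma=\lfloor q^{(2/3-\epsilon)/n_0}\rfloor$.

Consider the $n_0$ monomials of degree below $\eta$ in each entry of the vectors $\bar\bt_j$, $j\in J$. Let $\cM\subseteq\F_q$ be the set of their linear combinations with integer coefficients in $[0:\sigma-1]$. Two events have probability tending to one.
\begin{enumerate}
\item Distinct coefficient arrays give distinct elements of $\cM$. This follows from the Schwartz--Zippel lemma and a union bound over $O(q^{2/3-\epsilon})$ differences of arrays.
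\item The vector $\bar\bt_s$ is not a scalar multiple of a vector in $(\cM-\cM)^3$. There are only $O(q^{3-3\epsilon})$ such multiples, and $\bar\bt_s$ is uniform and independent of $\cM$.
\end{enumerate}
On these events, $|\cM|=q^{2/3-\epsilon+o(1)}$, and the set $\cM^+=\F_q\bar\bt_s+\cM^3$ has size $q^{3-3\epsilon+o(1)}$. A random choice shows that a finite abelian group $G$ is covered by $\lfloor(|G|/|S|)\ln|G|\rfloor+1$ translates of any nonempty subset $S$. Fix covers of $\F_q$ by $q^{1/3+\epsilon+o(1)}$ translates of $\cM$, and of $\F_q^3$ by $q^{3\epsilon+o(1)}$ translates of $\cM^+$.

Each source $j\in[3]\cup J$ writes its symbol as $x_j=c_j+m_j$, where $c_j$ is one of the shifts and $m_j\in\cM$. Each source $j\in\{s-2,s-1\}$ writes $x_j\bar\bt_j=\mathbf c_j+z_j\bar\bt_s+\mathbf m_j$, where $\mathbf c_j$ is one of the shifts and $\mathbf m_j\in\cM^3$. Put $z=x_s+z_{s-2}+z_{s-1}$. The first three coordinates of $Tx-z\bt_s$ are
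\[
\sum_{j\in[3]\cup J}c_j\bar\bt_j+\mathbf c_{s-2}+\mathbf c_{s-1}+\mathbf m,
\qquad
\mathbf m=\sum_{j\in[3]\cup J}m_j\bar\bt_j+\mathbf m_{s-2}+\mathbf m_{s-1}.
\]
Each of the other $k-3$ coordinates is a sum of field elements computed separately by the sources in $[s-1]$.

Three nodes can deliver such a sum with $1/3+o(1)$ symbols on each edge. Each source writes its term with three digits in base $\lceil q^{1/3}\rceil$, and each node adds one digit position over the integers. Hub $A$ delivers $z$ in this way, and $3(k-3)$ nodes of hub $B$ deliver the last $k-3$ coordinates. Hub $A$ also forwards the indices of $\mathbf c_{s-2}$ and $\mathbf c_{s-1}$. The private nodes forward the indices of the $c_j$.

It remains to deliver $\mathbf m$. In terms of the monomials of degree at most $\eta$ in each entry, every summand of $\mathbf m$ has $3n_1$ integer coefficients in $[0:\sigma-1]$, known to its source. Each of the six remaining nodes of hub $B$ receives $n_1/2$ of these positions and forwards their integer sums. This takes at most $(n_1/2)\log_q(s\sigma)\le1/3+o(1)$ symbols per edge.

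The sink recovers $Tx$ without error, and every edge carries at most $1/3+6\epsilon+o(1)$ symbols. Repeating the scheme over many instances removes the rounding loss. Since $\epsilon$ is arbitrary, the second limit follows from \eqref{eq:cut}.
\end{proof}

\begin{example}
The network $\cN_{3,10}$ has $16$ sources, $32$ middle nodes and cut-set bound $3$. Its linear capacity is $119/43\approx2.767$ for Reed--Solomon targets and $20/7\approx2.857$ for the best MDS targets. For random targets over growing prime fields, it tends to $3-\sqrt{10}/(4\sqrt{10}+3)\approx2.798$.
\end{example}

\subsection{A fixed target with irrational linear capacity}\label{sec:irrational}

Theorem~\ref{thm:random} gives irrational values only as limits. We now obtain one over a single finite field, without using Nagata's conjecture.

\begin{thm}\label{thm:irrational}
Let $p\ge5$ be prime and let $k\ge3$. Over some finite field of characteristic $p$, there is an MDS target $T$ for $\cN_{k,31}$ with
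\[
\alpha(T)=\beta,\qquad\text{where }\beta=\frac{51+\sqrt{21}}{10}.
\]
Its linear capacity is irrational and is attained by no linear code. For $k=3$ it equals $(5047-\sqrt{21})/1814$.
\end{thm}

We first solve a weighted problem on ten points, and then equalize the weights with a branched cover. Choose $a_1,\dots,a_{10}\in\K$ linearly independent over $\F_p$. The points $y_i=(1:a_i:a_i^3)$ are smooth points of the cuspidal cubic $X_1^2X_3=X_2^3$.

On the blow-up of the plane at these points, write a divisor class as $(e;m_1,\dots,m_{10})$, with degree $e$ and multiplicities $m_i$. The intersection pairing is $ee'-\sum_im_im_i'$. The strict transform of the cubic has class $\Omega=(3;1,\dots,1)$, which is anticanonical and satisfies $\Omega^2=-1$. A real class is \emph{nef} if its pairing with every curve is nonnegative.

\begin{lem}\label{lem:nef}
No three of the $y_i$ are collinear. Every real class $L$ with positive degree, nonnegative multiplicities, $L^2\ge0$ and $L\cdot\Omega=0$ is nef.
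\end{lem}

\begin{proof}
Let $F=0$ be an irreducible plane curve other than the cubic, and let $G=(e;m_1,\dots,m_{10})$ be its strict transform. The nonzero polynomial $F(1,a,a^3)$ has degree at most $3e$, has no term $a^{3e-1}$, and vanishes to order at least $m_i$ at $a_i$. Hence
\[
G\cdot\Omega=3e-\sum_im_i\ge0 .
\]
If equality holds, the sum of the roots is $\sum_im_ia_i=0$. Then $p$ divides every $m_i$, and it divides $e$ because $p\ne3$. In particular, no line contains three of the points.

The class $L$ pairs nonnegatively with $\Omega$ and with the exceptional curves, so it remains to consider $G$. By the Cauchy--Schwarz inequality, two classes of positive degree and nonnegative square have nonnegative pairing. We may thus assume $G^2<0$. By adjunction, $G^2-G\cdot\Omega$ is even and at least $-2$. Hence $(G^2,G\cdot\Omega)$ is $(-2,0)$ or $(-1,1)$. The first case is impossible, since $G\cdot\Omega=0$ forces $p^2\mid G^2$. In the second, $(G+\Omega)^2=0$, so $L\cdot G=L\cdot(G+\Omega)\ge0$.
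\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irrational}]
Let $w=(1,1,1,2,2,2,2,2,2,2)$ and $b=(17-3\sqrt{21})/10$, so that $0<b<1$. Set
\[
L=(\beta;w)-b\,\Omega=(\sqrt{21};\,w_1-b,\dots,w_{10}-b).
\]
Then
\[
L\cdot\Omega=3\sqrt{21}-17+10b=0,\qquad L^2=21-(31-34b+10b^2)=0 .
\]
By Lemma~\ref{lem:nef}, $L$ is nef. Since $L\cdot(\beta;w)=0$, we have $L\cdot(e;vw)=(e-v\beta)\sqrt{21}$. Thus, for a nonzero form $F$ and a positive integer $v$,
\begin{equation}\label{eq:weighted}
\mult_{y_i}F\ge vw_i\ \text{ for all }i\quad\Longrightarrow\quad\deg F\ge v\beta .
\end{equation}

Fix a point $y_0$ off the cubic. By Kleiman's theorem \cite{Kleiman}, every nef class is a limit of rational ample classes. Choose such a class $L'$ near $L$, and a rational $b'>0$ near $b$. For a sufficiently divisible $v$, the number $vb'$ is an integer and $vL'$ is very ample, so some curve in the class $vL'$ misses $y_0$. Add $vb'$ copies of the cubic to this curve. It follows that for each $\epsilon\in(0,1)$ there are $F$ and $v$ with
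\begin{equation}\label{eq:approx}
F(y_0)\ne0,\qquad \deg F\le v(\beta+\epsilon),\qquad \mult_{y_i}F\ge v(1-\epsilon)w_i .
\end{equation}

Change coordinates so that $y_1,y_2,y_3$ are the coordinate points. By Lemma~\ref{lem:nef}, the other seven points have no zero coordinate. Let $\psi(X)=(X_1^2:X_2^2:X_3^2)$, and let $Z$ be the preimage of the ten points. It has $3+4\cdot7=31$ elements. Let $z_0$ be a preimage of $y_0$. The map $\psi$ squares both local coordinates at each coordinate point, and it is \'etale at the other points of $Z$. Therefore
\begin{equation}\label{eq:pullback}
\mult_z(F\circ\psi)=\frac{2}{w_i}\mult_{y_i}F\qquad\text{whenever }\psi(z)=y_i .
\end{equation}
Pulling back the forms in \eqref{eq:approx} gives $\alpha(Z;z_0)\le(\beta+\epsilon)/(1-\epsilon)$.

Conversely, let $f\ne0$ have degree $d$ and multiplicity at least $u$ on $Z$. The product of the four forms $f(\pm X_1,\pm X_2,X_3)$ is even in every variable. It thus equals $F\circ\psi$ for a form $F$ of degree $2d$. The sign changes preserve $Z$, so this product has multiplicity at least $4u$ on $Z$. By \eqref{eq:pullback}, $\mult_{y_i}F\ge2uw_i$. Now \eqref{eq:weighted} gives $2d\ge2u\beta$.

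Hence $\alpha(Z;z_0)=\beta$. Lemma~\ref{lem:realize} supplies the target, and Theorem~\ref{thm:main} gives the irrational linear capacity $\Phi_k(\beta)$. Every code has a rational rate, so none attains it. Finally,
\[
\Phi_3(\beta)=\frac{651+11\sqrt{21}}{234+4\sqrt{21}}=\frac{5047-\sqrt{21}}{1814}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the two-hub networks, the linear capacity of an MDS target determines the constant \eqref{eq:alpha} of its plane points, and is determined by it. This limits how far the results of \cite{XG} can be extended. No formula in the ranks of column subsets of the target gives the linear capacity on all three-layer networks, even for MDS targets. No finite block length suffices in general. A formula for random targets on arbitrary access systems, with unrestricted block length, must evaluate the constants in Nagata's conjecture.

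Our exact formula concerns $\F_q$-linear codes, and Theorem~\ref{thm:random} shows that this restriction cannot be dropped. We have not determined the unrestricted capacity of $\cN_{k,h}$ for each fixed target. It would also be interesting to find networks whose linear capacity measures interpolation in higher-dimensional projective spaces, where the proof of Lemma~\ref{lem:det} does not apply.

\end{document}
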